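# The Exact Trade-off Between Iterations and Samples in Robust Conservative Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust Conservative Policy Iteration (RCPI) learns a robust Markov decision process from nominal trajectories. Its stated guarantee is monotonic improvement with $\mathcal O(\frac1{1-\gamma}\epsilon^{-2})$ iterations and $\mathcal O(\epsilon^{-5})$ samples, up to visitation-dependent constants. We determine the optimal sample exponent for every number $m$ of iterations and every $\phi$-divergence, with no visitation assumption. An explicit recursion defines exponents $\alpha_1\ge\alpha_2\ge\dots\ge2$. One algorithm, monotone with high probability, is $\epsilon$-optimal after $m$ iterations and $\tilde{\mathcal O}(\epsilon^{-\alpha_m})$ samples. No $m$-iteration learner has a smaller exponent together with polynomial dependence on the number of states. For a $\chi^2$ ball of radius $B-1$ with $\gamma^2B<1$, we find the exact number of iterations needed for the rate $\epsilon^{-2}$, and it does not depend on $\epsilon$. When $\gamma^2B\ge1$, the best rate takes $\Theta(\log\log(1/\epsilon))$ iterations, and we find the leading constant.**

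***Index Terms*—Robust Markov decision process, monotonic improvement, iteration complexity, sample complexity, batched exploration.**

## I. Introduction

Robust reinforcement learning (RL) trains an agent in a nominal environment and judges it in the worst environment of an uncertainty set. With rectangular uncertainty and a known nominal model, dynamic programming solves the resulting robust Markov decision process (MDP) [2], [3]. When the model is unknown, a difficulty appears: the worst case can steer the agent into states that it seldom meets in training.

The RCPI manuscript [1] adapts conservative policy iteration [4] to this setting. Each iteration fixes a policy, samples from its nominal visitation measure, and computes a new policy. Theorem 2 of [1] and the discussion after it state monotonic improvement, $\mathcal O(\frac1{1-\gamma}\epsilon^{-2})$ iterations and $\mathcal O(\epsilon^{-5})$ samples. That analysis takes exact robust advantages as given, and its constants involve the smallest visitation probability of a state.

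We ask which pairs of iteration and sample complexities are achievable from trajectories alone. An iteration here is one batch of trajectories, collected by policies fixed in advance, followed by computation. The two complexities are linked, because an iteration can reach only a limited distance beyond what earlier iterations found, and the adversary decides how much the unexplored region matters.

### A. Contributions

- We give a monotone algorithm that uses $m$ iterations and $\tilde{\mathcal O}(\epsilon^{-\alpha_m})$ samples (Theorem 2). It needs no advantage oracle, generative model or visitation assumption.
- We prove that $\alpha_m$ is optimal for every $m$, divergence, radius, discount factor and number of actions (Theorem 3).
- We show that $\mathcal O(\frac{\log A}{1-\gamma}\log\log\frac1\epsilon)$ iterations reach the limiting exponent, where $A$ is the number of actions (Proposition 1). For the ball $\chi^2\le B-1$, the whole trade-off is
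$$
\alpha_m=\max\Big\{2,\ \frac{\log B}{(1-\lambda^m)\log(1/\gamma)}\Big\},\qquad \lambda=\frac{\log A}{\log (AB)}.
$$
This yields sharp iteration counts (Corollary 1).

### B. Related Work

*a) Robust RL when exploration is given:* Robust policy mirror descent [5] needs $\mathcal O(\log(1/\epsilon))$ iterations with exact evaluation, and $\tilde{\mathcal O}(\epsilon^{-2})$ samples under exploration conditions. Sharp or nearly sharp rates for particular divergences are known when every state-action pair can be sampled [6], [7]. For one-stage problems, the exponent $\max\{2,k/(k-1)\}$ of Cressie–Read balls is due to [8], and general divergences are treated in [9].

*b) Robust RL from trajectories:* Lu et al. [10] prove hardness for total variation sets and give an algorithm under a structural condition. He et al. [11] obtain the rate $\epsilon^{-2}$ under a bounded ratio of worst-case to nominal visitation, and show exponential hardness without it. Ghosh et al. [12] state finite-horizon $\epsilon^{-2}$ bounds without that ratio. Corollary 1(ii) excludes a discounted analogue for $\chi^2$ balls when $\gamma^2B>1$. All three algorithms update their policy after every episode.

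*c) RL with few batches:* For ordinary MDPs, a single batch can need exponentially many samples in the horizon [13]. A number of batches about equal to the horizon suffices, and nearly that many are necessary [14]–[16]. After truncating a discounted problem, these upper bounds become about $\frac1{1-\gamma}\log\frac1\epsilon$ batches. Exact regret exponents for each number of batches are known for bandits [17]. We know of no earlier determination of the sample exponent as a function of $m$ in discounted MDPs, robust or not.

*d) Borrowed tools:* We use one roll-in policy per state [18], multiplicative estimates of frequent transitions [15], [16], optimistic values for unknown transitions [19], a high-confidence acceptance test [20], and the quantile form of law-invariant risk measures [21]. The lower bound combines combination locks [13], [16] with chains that amplify rare events [11], [22]. The main new ingredients are the recursion (2), the iterated Hölder inequality behind it (Lemma 4), and the construction that matches it.

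## II. Preliminaries

### A. Robust reinforcement learning

The MDP has $S$ states, $A\ge2$ actions, a start state $s_0$, known rewards $r(s,a)\in[0,1]$, and an unknown nominal kernel $P=(P_{sa})$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$, and let $c\ge0$. For a distribution $p$ on a finite set, define
$$
\mathcal U(p)=\Big\{q\ll p:\ \sum_xp(x)\,\phi\Big(\frac{q(x)}{p(x)}\Big)\le c\Big\},\qquad \sigma_p(W)=\min_{q\in\mathcal U(p)}q\cdot W,
$$
where $q$ ranges over distributions. A kernel $Q$ is *admissible* if $Q_{sa}\in\mathcal U(P_{sa})$ for all $(s,a)$.

The robust value $V^\pi$ of a stationary policy is its least value over admissible kernels. It is the unique solution of
$$
V^\pi(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\,\sigma_{P_{sa}}(V^\pi)\big],
$$
and some stationary policy maximizes it at every state [2], [3]. We write $\eta(\pi)=V^\pi(s_0)$ and $\eta^*=\max_\pi\eta(\pi)$.

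An *edge* is a triple $e=(s,a,s')$, and $P(e)=P_{sa}(s')$. The $t$-th edge of a trajectory is $e_t=(s_{t-1},a_{t-1},s_t)$.

### B. Iterations and samples

An *episode* is a finite nominal trajectory from $s_0$, and a *sample* is one transition. An *$(m,N)$-learner* runs $m$ iterations with at most $N$ episodes in total.

At the start of an iteration, the learner chooses a number of episodes and a behavior policy for each. A behavior policy may be randomized. It may depend on earlier iterations and on the past of its own episode, but not on the outcomes of other episodes of the same iteration. At the end, the learner outputs a stationary policy $\hat\pi$. Computation is unrestricted.

### C. The exponent sequence

Let $\mu\in[0,1/2)$ be a known lower bound on the positive entries of $P$. The choice $\mu=0$ assumes nothing. A positive $\mu$ is the usual assumption for Kullback–Leibler (KL) balls [11]. For $\theta\in[0,1/2]$, set
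$$
\Lambda(\theta)=\sup_{p,q}\Big(\sum_xp(x)\big(q(x)/p(x)\big)^{\frac1{1-\theta}}\Big)^{1-\theta}\in[1,\infty]. \tag{1}
$$
The supremum is over finitely supported $p$ whose positive entries are at least $\mu$, and over $q\in\mathcal U(p)$.

We have $\Lambda(0)=1$. As a supremum of continuous nondecreasing functions, $\Lambda$ is nondecreasing and left-continuous. We may therefore define
$$
\theta_0=0,\qquad \theta_j=\max\big\{\theta\in[0,\tfrac12]:\ \gamma\,\Lambda(\theta)\,A^{\theta-\theta_{j-1}}\le1\big\},\qquad \alpha_j=1/\theta_j. \tag{2}
$$
The constraint weakens as $\theta_{j-1}$ grows, so $(\theta_j)$ is nondecreasing by induction. We read $1/0$ as $\infty$ and $0^0$ as $1$.

## III. The Batched Robust Conservative Policy Iteration Algorithm

### A. Deriving the algorithm

Fix the number of iterations $m$, the number $K\ge3$ of episodes per iteration, and $\delta\in(0,1)$. Put
$$
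T=\lceil H\log(HK)\rceil,\quad \ell=\log\frac{5S^2ATmK}{\delta},\quad x_0=49T^2\ell^3,\quad \kappa=4S^3A^2T,\quad \Gamma=\kappa x_0 .
$$
Let $n_i(e)$ count the crossings of $e$ in iterations $1,\dots,i$. Let $\hat P_i$ be the empirical kernel of these data, chosen arbitrarily at unvisited pairs. The *known* edges are $E_i=\{e:n_i(e)\ge x_0\}$, with $E_0=\emptyset$.

*Collecting data.* Before iteration $i$, compute for each state $s$ a time-dependent roll-in policy. It maximizes the $\hat P_{i-1}$-probability of reaching $s$ within $T$ steps using only edges of $E_{i-1}$, which is a finite-horizon dynamic program. Each of the $K$ episodes then proceeds independently:

1. Draw a target $s$ uniformly from the states.
2. Follow its roll-in policy until $s$ is reached or $T$ steps have passed.
3. Take $T$ uniformly random actions.

The first lemma bounds how effectively any policy and adversary together can reach a poorly sampled edge.

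**Lemma 1.** *With probability at least $1-\delta$, the data have the following property. Take any $1\le i\le m$, any $x\ge x_0$, any stationary $\pi$, and any admissible kernels $Q=(Q_1,\dots,Q_T)$. Generate a fresh trajectory from $s_0$ using $\pi$, with kernel $Q_t$ at step $t$. If $\tau$ is the first $t$ with $n_i(e_t)<x$, then*
$$
\mathbb E^\pi_Q\big[\gamma^\tau\mathbf 1\{\tau\le T\}\big]\le(\kappa x/K)^{\theta_i}.
$$

*Proof.* See Appendix B. □

*Evaluating policies.* For $W\in[0,H]^S$, let $[W]_{sa}(s')$ equal $W(s')$ if $(s,a,s')\in E_i$, and $H$ otherwise. Define $\hat V_i^\pi$ by
$$
\hat V_i^\pi(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\,\sigma_{\hat P_{i,sa}}([\hat V_i^\pi]_{sa})\big], \tag{3}
$$
and let $\hat\eta_i(\pi)=\hat V_i^\pi(s_0)$. The right side of (3) is a monotone $\gamma$-contraction of $[0,H]^S$. So the solution is unique, and the corresponding optimality equation gives a deterministic maximizer of $\hat\eta_i$. We treat these planning steps as exact.

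**Theorem 1.** *With probability at least $1-\delta$, for every $1\le i\le m$ and every stationary $\pi$,*
$$
|\hat\eta_i(\pi)-\eta(\pi)|\le\epsilon_i:=3H(\Gamma/K)^{\theta_i}.
$$

*Proof.* See Appendix B. □

Neither the data collection nor the event in the proof involves $r$, $\phi$ or $c$. One data set therefore serves all rewards, divergences and radii at once.

**Algorithm 1** Batched RCPI

```
Choose any stationary policy π_0
for i = 1, ..., m do
    Compute the roll-in policies and collect K episodes
    Update the counts, the empirical kernel and the known edges
    π' ← a maximizer of η̂_i
    if η̂_i(π') > η̂_i(π_{i-1}) + 2ε_i then π_i ← π'
    else π_i ← π_{i-1}
end for
return π_m
```

### B. Properties of the algorithm

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 has the following properties.*

*(i) $\eta(\pi_0)\le\eta(\pi_1)\le\dots\le\eta(\pi_m)$.*

*(ii) $\eta^*-\eta(\pi_i)\le12H(\Gamma/K)^{\theta_i}$ for every $1\le i\le m$.*

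*(iii) Let $\theta_m>0$ and $\epsilon\in(0,1)$. For a suitable $K$, the output is $\epsilon$-optimal and the number of samples is*
$$
\tilde{\mathcal O}\big(m\,S^3A^2H^4\,(12H/\epsilon)^{\alpha_m}\big).
$$
*The hidden factor is a universal constant times the seventh power of $\alpha_m\log\frac{12SAHm}{\epsilon\delta}$.*

*Proof.* See Appendix C. □

For the converse with $\mu>0$, we exclude radii so large that the adversary can make any possible outcome certain. Precisely, when $\mu>0$ we assume
$$
u_0\,\phi(1/u_0)+(1-u_0)\,\phi(0)>c\quad\text{for some }u_0\in(\mu,1-\mu). \tag{4}
$$
For KL balls this says $c<\log(1/\mu)$. Nothing is assumed when $\mu=0$.

**Theorem 3.** *Fix $m,A,\gamma,\phi,c,\mu$ and $\theta>\theta_m$. There is a constant $C$ with the following property. For all $N\ge1$, all $S\ge C\log(2N)$ and every $(m,N)$-learner, some MDP with $S$ states and positive transition probabilities at least $\mu$ satisfies*
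$$
\Pr\big[\eta^*-\eta(\hat\pi)\ge N^{-\theta}/C\big]\ge\tfrac14 .
$$
*Hence, for $\alpha<\alpha_m$, no $m$-iteration learner with $\mathrm{poly}(S)\,\epsilon^{-\alpha}$ episodes is $\epsilon$-optimal with probability above $3/4$ on all such MDPs.*

*Proof.* See Appendix D. □

The next statement shows how quickly the exponents settle. Let
$$
\theta_\infty=\max\{\theta\in[0,\tfrac12]:\gamma\Lambda(\theta)\le1\}.
$$

**Proposition 1.**

*(i) If $\alpha\ge2$ and $\gamma\Lambda(1/\alpha)<1$, then $\alpha_m\le\alpha$ whenever*
$$
m\ge\frac{\log A}{-\alpha\log(\gamma\Lambda(1/\alpha))}.
$$

*(ii) If $\Lambda$ is finite at some positive point, then $\theta_\infty>0$ and*
$$
0\le\theta_\infty-\theta_m\le\theta_\infty\exp\Big(-\frac{m}{1+\frac12H\log A}\Big).
$$
*Thus, as $\epsilon\to0$, $\lceil(1+\frac12H\log A)\log\log\frac1\epsilon\rceil$ iterations give sample complexity $\tilde{\mathcal O}(\epsilon^{-1/\theta_\infty})$.*

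*Proof.* See Appendix C. □

*On visitation assumptions:* If constants may depend on visitation probabilities, as in [1], the trade-off disappears. Suppose that $T$ uniform steps from $s_0$ cross each edge with $P(e)>0$ with probability at least $\rho$. Lemma 5(ii) then gives $n_i(e)\ge K\rho/(2S)$ for these edges, once $K\rho/(2S)\ge x_0$. Inequalities (7) and (8) bound the evaluation error by $3H^2\sqrt{2S\ell/(K\rho)}$. With this value as $\epsilon_i$, one iteration and $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice for every $\phi$.

*Limits of the results:* The exponent is optimal, but we do not claim that the polynomial prefactor is. It is larger than in the generative-model bounds of [6]. The hard MDPs have a number of states growing like $\log(1/\epsilon)$. Monotonicity concerns the iterates $\pi_i$, and the behavior policies may be worse than these.

## IV. Examples

Take $\mu=0$. For $1<k<\infty$ and $B>1$, consider the Cressie–Read ball
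$$
\mathcal U(p)=\Big\{q\ll p:\ \sum_xp(x)\big(q(x)/p(x)\big)^k\le B^{k-1}\Big\}.
$$
The case $k=2$ is $\chi^2(q\|p)\le B-1$. For $k=\infty$ and $B\ge1$, take $\mathcal U(p)=\{q\le Bp\}$, so that $B=1$ gives an ordinary MDP. Put
$$
\lambda=\frac{\log A}{\log(AB)},\qquad \vartheta_m=\frac{\log(1/\gamma)}{\log(AB)}\sum_{j=0}^{m-1}\lambda^j .
$$
In the next statement, $\tilde{\mathcal O}$ hides polynomials in $S$ and $\log(1/\epsilon)$.

**Corollary 1.** *For these sets the following hold.*

*(i) $\theta_m=\min\{\frac12,\ 1-\frac1k,\ \vartheta_m\}$.*

*(ii) Let $m,N\ge1$ and $S\ge3+\vartheta_m\log(4ABN)/\log(1/\gamma)$. For every $(m,N)$-learner there is an MDP on which, with probability at least $1/4$,*
$$
\eta^*-\eta(\hat\pi)\ge\tfrac12\gamma H\,(4ABN)^{-\vartheta_m}.
$$

*(iii) If $k\ge2$ and $\gamma^2B<1$, the least number of iterations that permits $\tilde{\mathcal O}(\epsilon^{-2})$ samples is $\min\{m:\vartheta_m\ge\frac12\}$. For ordinary MDPs it is $\big\lceil\frac{\log A}{2\log(1/\gamma)}\big\rceil$.*

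*(iv) If $k\ge2$ and $\gamma^2B\ge1$, let $\alpha=\log B/\log(1/\gamma)$. The least number of iterations that permits $\tilde{\mathcal O}(\epsilon^{-\alpha})$ samples is*
$$
(1+o(1))\,\frac{\log\log(1/\epsilon)}{\log(1/\lambda)}.
$$

*Proof.* See Appendix E. □

The table evaluates $\alpha_m$ from part (i) for $\chi^2$ balls with $A=4$ and $\gamma=0.9$.

| Radius | $m=1$ | $m=2$ | $m=4$ | $m=8$ | $m=16$ | Iterations for the best rate |
|---|---|---|---|---|---|---|
| $0$ | 13.16 | 6.58 | 3.29 | 2 | 2 | 7 |
| $0.1$ | 14.06 | 7.26 | 3.87 | 2.19 | 2 | 10 |
| $0.5$ | 17.01 | 9.59 | 6.00 | 4.42 | 3.91 | $\Theta(\log\log\frac1\epsilon)$ |

For a KL ball with $c>0$ and $\mu=0$, a small probability $u$ can be raised to $c/\log(1/u)$. Then $\Lambda(\theta)=\infty$ for $\theta>0$, so $\theta_m=0$ and no polynomial rate exists. This obstruction is already present in one-stage problems [9]. For $\mu>0$ we have $\Lambda(\theta)\le\mu^{-\theta}$, so every $\alpha_m$ is finite, and under (4) it is the exact KL exponent.

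## V. Conclusion

The recursion (2) gives the optimal sample exponent of robust RL from nominal trajectories for each number of iterations. Requiring monotone iterates does not change this exponent. Whenever a polynomial rate is possible, $\mathcal O(\log\log(1/\epsilon))$ iterations reach the limiting exponent, and for small Cressie–Read balls a constant number does. The optimal dependence on $S$, $A$ and $H$ at a fixed $m$ remains open.

## Appendix A: Useful Lemmas

Let $\mathcal L$ be the set of nonincreasing functions $L:(0,1)\to[0,\infty)$ with $\int L=1$ and $\int\phi(L)\le c$. Write $g_L(u)=\int_0^uL$. The first lemma is a form of the representation in [21].

**Lemma 2** (Quantile form)**.** *If $p$ is a distribution on a finite set and $W$ takes values in $[0,H]$, then*
$$
\sigma_p(W)=H-\sup_{L\in\mathcal L}\int_0^Hg_L\big(p(W\le y)\big)\,dy .
$$

*Proof.* Every distribution $q$ satisfies $q\cdot W=H-\int_0^Hq(W\le y)\,dy$.

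Partition $(0,1)$ into intervals $I_x$ of length $p(x)$, in increasing order of $W(x)$. For $L\in\mathcal L$, put $q_L(x)=\int_{I_x}L$. Jensen's inequality gives $q_L\in\mathcal U(p)$, and $q_L(W\le y)=g_L(p(W\le y))$.

Conversely, let $q\in\mathcal U(p)$, and let $L$ be the nonincreasing rearrangement of $q/p$ under $p$. Then $L\in\mathcal L$, and $q(F)\le g_L(p(F))$ for every set $F$. □

**Lemma 3** (Relative perturbation)**.** *Let $p,p'$ be distributions on a finite set. Let $W$ take values in $[0,H]$ and $\xi$ in $[0,1]$. If $|p'(x)-p(x)|\le\xi(x)p(x)$ whenever $W(x)<H$, then*
$$
|\sigma_{p'}(W)-\sigma_p(W)|\le H\max_{q\in\mathcal U(p)}q\cdot\xi .
$$

*Proof.* Fix $L\in\mathcal L$ and $y<H$. Put $u=p(W\le y)$ and $u'=p'(W\le y)$. Regard $\xi$ as a function on $(0,1)$ through the intervals $I_x$ of $p$. Then $|u'-u|\le\int_0^u\xi$.

If $u'>u$, then $0<u<1$, and the monotonicity of $L$ gives
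$$
g_L(u')-g_L(u)\le L(u)(u'-u)\le\int_0^uL\xi .
$$
If $u'\le u$, the function $(1-\xi)\mathbf 1_{(0,u)}$ takes values in $[0,1]$ and has integral at most $u'$. Since $L$ is nonincreasing, $\int_0^uL(1-\xi)\le g_L(u')$. Hence $g_L(u)-g_L(u')\le\int_0^uL\xi$.

In both cases $|g_L(u')-g_L(u)|\le q_L\cdot\xi$. Integrate over $y$ and apply Lemma 2. □

**Lemma 4** (Iterated Hölder inequality)**.** *Fix a stationary $\pi$, and let $\mathcal F_t$ be generated by $(s_0,a_0,\dots,s_t)$. Let $0=\tau_0\le\tau_1\le\dots\le\tau_i$ be stopping times, and put*
$$
Y_j=A^{-(\tau_j-\tau_{j-1})}\mathbf 1\{\tau_j\le T\}.
$$
*If $\mathbb E_P^\pi Y_j\le\zeta$ for $j=1,\dots,i$, then all admissible $Q=(Q_1,\dots,Q_T)$ satisfy*
$$
\mathbb E_Q^\pi\big[\gamma^{\tau_i}\mathbf 1\{\tau_i\le T\}\big]\le\zeta^{\theta_i}.
$$

*Proof.* All unmarked expectations and norms are under $(\pi,P)$. Put
$$
\bar\tau_j=\min\{\tau_j,T\},\qquad d_j=\bar\tau_j-\bar\tau_{j-1},\qquad R_t=\frac{Q_t(e_t)}{P(e_t)},\qquad Z_j=\prod_{\bar\tau_{j-1}<t\le\bar\tau_j}R_t .
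$$
Define $f_i=\mathbf 1\{\tau_i\le T\}$ and $f_{j-1}=\mathbb E[\gamma^{d_j}Z_jf_j\mid\mathcal F_{\bar\tau_{j-1}}]$. By change of measure, $f_0$ is the quantity to be bounded. By backward induction, $f_j$ vanishes outside $\{\tau_j\le T\}$.

Fix $j$, and write $\theta=\theta_{i-j+1}$ and $\theta'=\theta_{i-j}$. By (2), $\Lambda(\theta)$ is finite. By (1),
$$
\mathbb E\big[(R_t/\Lambda(\theta))^{1/(1-\theta)}\mid\mathcal F_{t-1}\big]\le1 .
$$
The event $\{\bar\tau_{j-1}<t\le\bar\tau_j\}$ lies in $\mathcal F_{t-1}$, so optional stopping gives
$$
\mathbb E\big[(Z_j\Lambda(\theta)^{-d_j})^{1/(1-\theta)}\mid\mathcal F_{\bar\tau_{j-1}}\big]\le1 .
$$
Apply in turn the conditional Hölder inequality, the bound $\gamma\Lambda(\theta)\le A^{-(\theta-\theta')}$ from (2), and Hölder's inequality:
$$
\|f_{j-1}\|_{1/\theta}\le\big\|(\gamma\Lambda(\theta))^{d_j}f_j\big\|_{1/\theta}
\le\big\|Y_j^{\theta-\theta'}f_j\big\|_{1/\theta}
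\le\zeta^{\theta-\theta'}\|f_j\|_{1/\theta'} .
$$
Chain these inequalities for $j=1,\dots,i$. The exponents of $\zeta$ add up to $\theta_i$, and $\|f_i\|_\infty\le1$. □

Let $\nu_i(e)$ be the probability, given the earlier iterations, that one episode of iteration $i$ crosses $e$.

**Lemma 5** (Concentration)**.** *With probability at least $1-\delta$, the following hold for all $1\le i\le m$ and all edges $e$.*

*(i) If $e\in E_i$, then $|\hat P_i(e)-P(e)|\le3\sqrt{\ell/n_i(e)}\,P(e)\le P(e)/(9T)$.*

*(ii) If $x\ge x_0$ and $n_i(e)<x$, then $\nu_i(e)<2x/K$.*

*Proof.* Let $X$ be binomial with mean $M$. Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that each of the events $\pm(\sqrt X-\sqrt M)>\sqrt\ell$ has probability at most $e^{-\ell}$.

Realize the successive outcomes at each pair $(s,a)$ as an i.i.d. sequence drawn in advance. Apply both tails to every edge and every prefix of length at most $2TmK$. Also apply the lower tail, conditionally on earlier iterations, to the number of episodes of iteration $i$ that cross $e$. The total failure probability is at most $S^2A(4TmK+m)e^{-\ell}\le\delta$.

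For (i), put $z=\sqrt{\ell/n_i(e)}$. Since $\ell>4$, we have $z\le1/(7T\ell)\le1/(28T)$. The tail bounds give $|\sqrt{P(e)/\hat P_i(e)}-1|\le z$, and hence $|\hat P_i(e)/P(e)-1|\le3z$.

For (ii), $\sqrt{K\nu_i(e)}\le\sqrt{n_i(e)}+\sqrt\ell<\sqrt{2x}$. □

## Appendix B: Proofs of Lemma 1 and Theorem 1

Fix data for which Lemma 5 holds. All probabilities below refer to fresh trajectories.

*Proof of Lemma 1.* Put $\tau_0=0$. For $1\le j\le i$, let $\tau_j$ be the first $t\ge1$ with $n_j(e_t)<x$. Counts only grow, so $\tau_{j-1}\le\tau_j$. By Lemma 4, it suffices to show that $\mathbb E^\pi_PY_j\le\kappa x/K$.

Fix $j$, and call an edge *thin* if $n_j(e)<x$. Define two nominal probabilities:

- $w(s)$ is the largest probability, over all policies, of reaching $s$ within $T$ steps using only edges of $E_{j-1}$.
- $\psi(s)$ is the probability that $T$ uniformly random actions from $s$ cross a thin edge.

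*a) The behavior policy.* By Lemma 5(i), a path of at most $T$ edges of $E_{j-1}$ has estimated probability between $8/9$ and $9/8$ times its nominal probability. So the roll-in policy for $s$ reaches $s$ with probability at least $(8/9)^2w(s)\ge w(s)/2$.

An episode drawn as in iteration $j$ therefore crosses a thin edge with probability at least $\frac1{2S}\sum_sw(s)\psi(s)$. By Lemma 5(ii) and a union bound, this probability is at most $2S^2Ax/K$. Thus
$$
\sum_sw(s)\psi(s)\le4S^3Ax/K. \tag{5}
$$

*b) The policy $\pi$.* We claim that
$$
\mathbb E_P^\pi Y_j\le AT\sum_sw(s)\psi(s). \tag{6}
$$
A path of $h$ edges is at most $A^h$ times as likely under $\pi$ as under uniform actions. For $j=1$ this gives $\mathbb E_P^\pi Y_1\le\psi(s_0)$, and (6) follows because $w(s_0)=1$.

For $j\ge2$, consider a trajectory with $\tau_{j-1}=t+1$, $\tau_j=t+h\le T$ and $s_t=s$. Its first $t$ edges lie in $E_{j-1}$. For fixed $t$ and $s$, such prefixes have total probability at most $w(s)$.

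The next $h$ edges form a path from $s$ that ends at its first thin edge, and $Y_j=A^{1-h}$. So $Y_j$ times the $\pi$-probability of this continuation is at most $A$ times its probability under uniform actions. These continuations are disjoint events, and their uniform probabilities sum to at most $\psi(s)$. Summing over $s$ and $0\le t<T$ proves (6).

Together, (5) and (6) give $\mathbb E_P^\pi Y_j\le4S^3A^2Tx/K=\kappa x/K$. □

*Proof of Theorem 1.* Fix $i$ and $\pi$, and put $\omega=(\Gamma/K)^{\theta_i}$. Let $\tilde V$ solve (3) with $P$ in place of $\hat P_i$. We use the elementary bound
$$
|\sigma_p(W)-\sigma_p(W')|\le\max_{q\in\mathcal U(p)}q\cdot|W-W'|.
$$

*a) Unknown edges.* The function $\Delta_1=|\tilde V-V^\pi|$ satisfies
$$
\Delta_1(s)\le\gamma\sum_a\pi(a|s)\max_{q\in\mathcal U(P_{sa})}q\cdot[\Delta_1]_{sa}. \tag{7}
$$
Let $Q$ collect the maximizers. Iterate (7) up to the first time $\tau$ at which an unknown edge is crossed, or up to time $T$. Lemma 1 with $x=x_0$ gives
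$$
\Delta_1(s_0)\le H\,\mathbb E_Q^\pi[\gamma^\tau\mathbf 1\{\tau\le T\}]+H\gamma^T\le H\omega+H\gamma^T .
$$

*b) Known edges.* Put $\xi(e)=3\sqrt{\ell/n_i(e)}$ on $E_i$, and $\xi(e)=0$ elsewhere. By Lemmas 3 and 5(i), the function $\Delta_2=|\hat V_i^\pi-\tilde V|$ satisfies
$$
\Delta_2(s)\le\gamma\sum_a\pi(a|s)\Big[H\max_{q\in\mathcal U(P_{sa})}q\cdot\xi(s,a,\cdot)+\max_{q\in\mathcal U(P_{sa})}q\cdot\Delta_2\Big]. \tag{8}
$$
Let $Q^{(t)}$ use the first maximizers at step $t$ and the second maximizers at all other steps. Iterating (8) gives
$$
\Delta_2(s_0)\le H\sum_{t=1}^T\gamma^t\,\mathbb E^\pi_{Q^{(t)}}\xi(e_t)+H\gamma^T .
$$
Group the known edges into classes $2^{h-1}x_0\le n_i(e)<2^hx_0$ with $h\ge1$. Counts are at most $e^\ell$, so at most $\ell/\log2$ classes are nonempty.

If $e_t$ is in class $h$, the stopping time of Lemma 1 for $x=2^hx_0$ is at most $t$. Since $\theta_i\le1/2$, the contribution of that class to $\gamma^t\,\mathbb E^\pi_{Q^{(t)}}\xi(e_t)$ is at most
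$$
3\sqrt{\frac{\ell}{2^{h-1}x_0}}\;2^{h/2}\,\omega=\frac{3\sqrt2}{7T\ell}\,\omega .
$$
As $3\sqrt2/\log2<7$, summing over the classes and over $t$ gives $\Delta_2(s_0)\le H\omega+H\gamma^T$.

Finally, $2\gamma^T\le2/K\le\min\{1,\Gamma/K\}\le\omega$. Hence $\Delta_1(s_0)+\Delta_2(s_0)\le3H\omega$. □

## Appendix C: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Work on the event of Theorem 1.

(i) If $\pi'$ is accepted, then
$$
\eta(\pi')\ge\hat\eta_i(\pi')-\epsilon_i>\hat\eta_i(\pi_{i-1})+\epsilon_i\ge\eta(\pi_{i-1}).
$$
Otherwise the policy does not change.

(ii) In both cases $\hat\eta_i(\pi_i)\ge\max_\pi\hat\eta_i(\pi)-2\epsilon_i$. Two applications of Theorem 1 give $\eta(\pi_i)\ge\eta^*-4\epsilon_i$.

(iii) Put $M=(12H/\epsilon)^{\alpha_m}$. By (ii), it suffices that $K\ge\Gamma M$. We have $\Gamma=\mathcal O(S^3A^2H^3\log^6(SAHmK/\delta))$, so this holds for some
$$
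K=\mathcal O\big(S^3A^2H^3M\log^6(SAHmM/\delta)\big).
$$
The algorithm uses at most $2TmK$ samples. □

*Proof of Proposition 1.* (i) Put $h=-\log(\gamma\Lambda(1/\alpha))/\log A$. Since $\Lambda$ is nondecreasing, $\min\{1/\alpha,\theta_{j-1}+h\}$ is feasible in (2). Hence $\theta_m\ge\min\{1/\alpha,mh\}$.

(ii) Interpolation of norms gives $\Lambda(\theta)\le\Lambda(\theta')^{\theta/\theta'}$ for $0<\theta\le\theta'$. So $\Lambda(\theta)\to1$ as $\theta\to0$, and $\theta_\infty>0$. Also $\gamma\Lambda(\theta_j)\le A^{\theta_{j-1}-\theta_j}\le1$, so $\theta_j\le\theta_\infty$.

For $\theta\le\theta_\infty$, interpolation gives $\Lambda(\theta)\le\gamma^{-\theta/\theta_\infty}$. Put
$$
\lambda_*=\frac{\theta_\infty\log A}{\theta_\infty\log A+\log(1/\gamma)}.
$$
Substitution shows that $\theta=\theta_\infty-\lambda_*(\theta_\infty-\theta_{j-1})$ is feasible in (2). Therefore $\theta_\infty-\theta_m\le\lambda_*^m\theta_\infty$. Since $\theta_\infty\le\frac12$ and $\log(1/\gamma)\ge1/H$, we have $1-\lambda_*\ge1/(1+\frac12H\log A)$, which proves the bound.

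For the stated number of iterations, $\theta_m\ge\theta_\infty(1-1/\log(1/\epsilon))$. Thus $\epsilon^{-\alpha_m}=\mathcal O(\epsilon^{-1/\theta_\infty})$, and Theorem 2(iii) applies. □

## Appendix D: Proof of Theorem 3

Every MDP in this appendix has two absorbing states, *good* and *bad*. The reward is $0$ at the bad state and $1$ elsewhere. Unreachable states are added to make the number of states exactly $S$.

### A. Gates and locks

A *gate* of depth $t$ is a set of states arranged in layers $0,\dots,t$. Layer $0$ is a single entry and layer $t$ is a single exit. Each state $s$ in a layer $h<t$ carries two distributions on layer $h+1$ together with the good state. The first, $p_s$, has positive entries at least $\mu$. The second, $q_s$, lies in $\mathcal U(p_s)$.

The gate has *parameters* $(t,u,v)$ if the walk from the entry reaches the exit with probability $u>0$ under $(p_s)$ and $v$ under $(q_s)$. Joining gates in series adds their depths and multiplies their values of $u$ and of $v$.

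**Lemma 6.** *Let $m$ gates have parameters $(t_i,u_i,v_i)$, with $4Nu_1\cdots u_i\le A^{t_i}$ for all $i$. For every $(m,N)$-learner there is an MDP, built on these gates in series and the two absorbing states, on which*
$$
\Pr\Big[\eta^*-\eta(\hat\pi)\ge\tfrac12\gamma H\prod_{i=1}^m\gamma^{t_i}v_i\Big]\ge\tfrac14 .
$$

*Proof.* Put $D_i=t_1+\dots+t_i$ and $D=D_m$. Let $s_0$ be the first entry and $s_\star$ the last exit. Draw actions $b_0,\dots,b_D$ independently and uniformly. The transitions are as follows:

- At a state $s$ in layer $h<D$, action $b_h$ moves according to $p_s$.
- At $s_\star$, action $b_D$ leads to the good state.
- Every other action at a gate state leads to the bad state.

Admissible kernels do not enlarge supports, so playing $b_h$ in layer $h$ gives $\eta^*=H$.

Now take any stationary $\pi$, and let the adversary use $(q_s)$. Draw the walk through the gates in advance. It reaches $s_\star$ with probability $\prod v_i$. In that case the agent is in the bad state at time $D+1$ unless all its actions are correct. Hence
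$$
\eta^*-\eta(\pi)\ge H\gamma^{D+1}\big(1-\pi(b_D|s_\star)\big)\prod_iv_i. \tag{9}
$$

Consider a censored experiment in which, during iteration $i$, every action in layer $D_i$ leads to the bad state. Its data before iteration $i$ do not depend on any $b_h$ with $h\ge D_{i-1}$. Given those data and the learner's choices for iteration $i$, these actions are still independent and uniform.

A single episode meets each layer at most once and sees no other episode of its iteration. Averaging over the $t_i$ hidden actions of gate $i$, it reaches layer $D_i$ with conditional probability at most
$$
u_1\cdots u_i\,A^{-t_i}\le\frac1{4N}.
$$
There are at most $N$ episodes. So with probability at least $3/4$, no episode of any iteration $i$ reaches layer $D_i$. Under the natural coupling, the censored and true experiments then coincide.

The censored output is independent of $b_D$, and at most one action has probability above $1/2$ at $s_\star$. It therefore satisfies $\hat\pi(b_D|s_\star)\le1/2$ with probability at least $1/2$. In the true experiment this event has probability at least $1/4$, and so it does for some fixed $(b_h)$. Now apply (9). □

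**Lemma 7.** *Let $\beta,\beta'\in[0,\frac12]$ satisfy $\gamma\Lambda(\beta)A^{\beta-\beta'}>1$. Then some gate with $t\ge1$ has*
$$
\gamma^tv\ge(uA^{-t})^{\beta}A^{t\beta'}. \tag{10}
$$

*Proof.* Put $k=1/(1-\beta)$. By (1), there are $p$ on $n$ points and $q\in\mathcal U(p)$ such that $M=\|q/p\|_{L^k(p)}$ satisfies $\gamma MA^{\beta-\beta'}>1$.

Let layer $h$ consist of the count vectors of $h$ draws from these points. A step adds one draw, from $p$ or from $q$. Let $u_z$ and $v_z$ be the two probabilities of a count vector $z$ in layer $t$. All words with count vector $z$ have the same likelihood ratio, so
$$
\sum_zu_z(v_z/u_z)^k=M^{kt}.
$$
The sum has at most $(t+1)^n$ terms. Hence some $z$ satisfies $v_zu_z^{-\beta}\ge M^t(t+1)^{-n}$, which gives (10) for large $t$.

Make $z$ the exit, and merge the rest of layer $t$ into the good state. Merging keeps positive entries at least $\mu$. By Jensen's inequality, it does not increase the divergence. □

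### B. The case $\theta_m<1/2$

We may assume $\theta\le1/2$. Set $\beta_m=\theta$ and $\beta_0=0$. Choose $\beta_j\in(\theta_j,\frac12]$ for $j=m-1,\dots,1$ so that
$$
\gamma\Lambda(\beta_j)A^{\beta_j-\beta_{j-1}}>1\qquad(1\le j\le m).
$$
This is possible because $\beta_j>\theta_j$ gives the strict inequality with $\theta_{j-1}$ in place of $\beta_{j-1}$.

Put $R_0=4N$. For $i=1,\dots,m$, let $j=m+1-i$, and take the gate $(t,u,v)$ of Lemma 7 for $(\beta_j,\beta_{j-1})$. Let the $i$-th gate be $n$ copies of it in series, where $n\ge0$ is least with $R_{i-1}(uA^{-t})^n\le1$. Call its parameters $(t_i,u_i,v_i)$, and put $R_i=A^{t_i}$.

By construction $R_{i-1}u_i\le R_i$. So $4Nu_1\cdots u_i\le A^{t_i}$, and Lemma 6 applies.

Minimality of $n$ and $R_{i-1}\ge1$ give $u_iA^{-t_i}\ge uA^{-t}/R_{i-1}$. Raising (10) to the power $n$ therefore yields
$$
\gamma^{t_i}v_i\ge c_i\,R_{i-1}^{-\beta_j}R_i^{\beta_{j-1}},
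$$
where $c_i>0$ does not depend on $N$. The product over $i$ telescopes to $(4N)^{-\theta}\prod c_i$.

Since $uA^{-t}\le1/2$, we have $t_i=\mathcal O(1+\log R_{i-1})$. For fixed $m$, the construction thus uses $\mathcal O(\log(2N))$ states.

### C. The case $\theta_m=1/2$

For $u\in(0,1)$, let $G(u)$ be the largest first coordinate in $\mathcal U((u,1-u))$. The divergence is jointly convex, so $G$ is concave. Also $G(u)\ge u$.

Some $u_0\in(\mu,1-\mu)$ has $G(u_0)<1$. For $\mu>0$ this is (4). For $\mu=0$ it follows from $G(u)\le\Lambda(\frac12)\sqrt u$, because $\Lambda(\frac12)$ is finite here. Concavity and $G(1^-)=1$ give
$$
G(u_0)-G(u_0-h)\ge h\,\frac{1-G(u_0)}{1-u_0}\qquad\text{for }0<h\le\tfrac12(u_0-\mu).
$$

For $b\in\{1,2\}$, define an MDP in which $s_0$ leads directly to an absorbing state. The bad state has probability $u_0-h$ under action $b$, and $u_0$ under every other action. Then
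$$
\eta^*-\eta(\pi)=\gamma H\big(G(u_0)-G(u_0-h)\big)\big(1-\pi(b|s_0)\big).
$$
Each episode contains one informative transition, so the two experiments have KL divergence $\mathcal O(Nh^2)$. Take $h$ to be a small constant times $N^{-1/2}$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The events $\hat\pi(1|s_0)>\frac12$ and $\hat\pi(2|s_0)>\frac12$ are disjoint. So for one value of $b$, we have $\hat\pi(b|s_0)\le\frac12$ with probability at least $1/4$. The loss is then at least a constant times $N^{-1/2}$, and $N^{-1/2}\ge N^{-\theta}$.

For the last sentence of Theorem 3, choose $\theta\in(\theta_m,1/\alpha)$ and $S=\lceil\log^2(1/\epsilon)\rceil$. If $N=\mathrm{poly}(S)\,\epsilon^{-\alpha}$, then $S\ge C\log(2N)$ and $N^{-\theta}/C>\epsilon$ for small $\epsilon$. □

## Appendix E: Proof of Corollary 1

(i) Let $n=1/(1-\theta)\le k$ and $R=q/p$. For finite $k$, Jensen's inequality gives
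$$
\mathbb E_pR^n=\mathbb E_qR^{n-1}\le(\mathbb E_qR^{k-1})^{\frac{n-1}{k-1}}\le B^{n-1}.
$$
For $k=\infty$, the same bound follows from $R\le B$. Equality holds for $p=(1/B,1-1/B)$ and $q=(1,0)$. So $\Lambda(\theta)=B^\theta$ for $\theta\le1-1/k$.

Now let $\theta>1-1/k$. A small probability $u$ can be raised to $v=(B^{k-1}-1)^{1/k}u^{1-1/k}$. Then $\Lambda(\theta)\ge vu^{-\theta}$, which tends to infinity as $u\to0$.

Thus (2) becomes
$$
\theta_j=\min\Big\{\frac12,\ 1-\frac1k,\ \frac{\log(1/\gamma)}{\log(AB)}+\lambda\theta_{j-1}\Big\},
$$
and (i) follows by induction.

(ii) The pair $p=(1/B,1-1/B)$, $q=(1,0)$ gives a gate with parameters $(1,1/B,1)$. Put $D_0=0$ and
$$
D_i=\Big\lceil\frac{\log(4N)+D_{i-1}\log A}{\log(AB)}\Big\rceil .
$$
This sequence is nondecreasing. Let the $i$-th gate consist of $t_i=D_i-D_{i-1}$ copies. Then $4NB^{-D_i}\le A^{t_i}$, so Lemma 6 applies with $D_m+3$ states.

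Moreover $D_i\le\log(4ABN)/\log(AB)+\lambda D_{i-1}$. Hence $D_m\log(1/\gamma)\le\vartheta_m\log(4ABN)$, which gives both the state count and the loss.

(iii) Since $\gamma^2B<1$, we have $\vartheta_m\ge\frac12$ for large $m$. By (i), $\alpha_m=2$ exactly when $\vartheta_m\ge\frac12$. Apply Theorems 2 and 3.

(iv) Here $\theta_m=\vartheta_m=(1-\lambda^m)/\alpha$. If $\lambda^m\le1/\log(1/\epsilon)$, then $\epsilon^{-\alpha_m}=\mathcal O(\epsilon^{-\alpha})$, and Theorem 2 gives sufficiency.

For necessity, take $S=\lceil\log^2(1/\epsilon)\rceil$ and a learner that succeeds with probability above $3/4$ using $N=\tilde{\mathcal O}(\epsilon^{-\alpha})$ episodes. Part (ii) applies for small $\epsilon$ and forces $\epsilon\ge\frac12\gamma H(4ABN)^{-\vartheta_m}$. Taking logarithms gives
$$
\lambda^m\log(1/\epsilon)=\mathcal O(\log\log(1/\epsilon)).
$$
Therefore $m\ge(1-o(1))\log\log(1/\epsilon)/\log(1/\lambda)$. □

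## References

[1] Manuscript introducing Robust Conservative Policy Iteration, circulated under the template title "A Sample Article Using IEEEtran.cls for IEEE Journals and Transactions."

[2] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, 2005.

[3] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, 2005.

[4] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *ICML*, 2002.

[5] Y. Li, G. Lan, and T. Zhao, "First-order policy optimization for robust Markov decision process," arXiv:2209.10579, 2022.

[6] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi, "The curious price of distributional robustness in reinforcement learning with a generative model," arXiv:2305.16589, revised 2025.

[7] Y. Wang, Z. Deng, N. D. Bastian, and S. Zou, "Improved sample complexity of robust reinforcement learning with KL uncertainty sets," arXiv:2611.33592, 2026.

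[8] J. C. Duchi and H. Namkoong, "Learning models with uniform performance via distributionally robust optimization," *Annals of Statistics*, vol. 49, 2021.

[9] Y. Li, "Sample average approximation for distributionally robust optimization with φ-divergences," arXiv:2604.10855, 2026.

[10] M. Lu, H. Zhong, T. Zhang, and J. Blanchet, "Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms," arXiv:2404.03578, 2024.

[11] Y. He, Z. Liu, W. Wang, and P. Xu, "Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction," in *ICML*, 2025.

[12] D. Ghosh, G. K. Atia, and Y. Wang, "ORVIT: Near-optimal online distributionally robust reinforcement learning," arXiv:2508.03768, 2025.

[13] C. Xiao, I. Lee, B. Dai, D. Schuurmans, and C. Szepesvári, "The curse of passive data collection in batch reinforcement learning," in *AISTATS*, 2022.

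[14] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu, "Towards deployment-efficient reinforcement learning: Lower bound and optimality," in *ICLR*, 2022.

[15] D. Qiao, M. Yin, M. Min, and Y.-X. Wang, "Sample-efficient reinforcement learning with loglog(T) switching cost," in *ICML*, 2022.

[16] Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji, "Near-optimal regret bounds for multi-batch reinforcement learning," in *NeurIPS*, 2022.

[17] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *NeurIPS*, 2019.

[18] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu, "Reward-free exploration for reinforcement learning," in *ICML*, 2020.

[19] R. I. Brafman and M. Tennenholtz, "R-max: A general polynomial time algorithm for near-optimal reinforcement learning," *Journal of Machine Learning Research*, vol. 3, 2002.

[20] P. S. Thomas, G. Theocharous, and M. Ghavamzadeh, "High confidence policy improvement," in *ICML*, 2015.

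[21] S. Kusuoka, "On law invariant coherent risk measures," *Advances in Mathematical Economics*, vol. 3, 2001.

[22] Y. Du, S. Wang, and L. Huang, "Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path," arXiv:2206.02678, 2022.
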